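# Exact recovery of the variance of a diffusion smoothed by a kernel of fixed width

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Itô process with pathwise bounded coefficients is smoothed by a kernel of fixed width ε and observed on [0,1]. If the kernel is known and ε ≤ 1/2, one smoothed path determines the variance exactly on an interval of length one. For symmetric kernels this interval is [0,1], and the bound 1/2 is sharp. If the kernel is an *unknown* symmetric probability measure, ε < 1/5 and the variance stays away from zero, an explicit statistic recovers the variance on [4ε, 1−ε] up to a constant factor. That factor cannot be recovered. The statistic converges uniformly over all such kernels and yields a consistent estimator from discrete noisy samples. No smoothness is required of the kernel or of the variance.

**Mathematics Subject Classification.** 60G30, 60H05, 62G05, 62M09, 42A85.

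*Keywords and phrases.* Smoothed diffusion, variance estimator, unknown kernel, relative volatility, Titchmarsh theorem.

## 1. Introduction and main results

A diffusion is often recorded by an instrument that averages it over time. Averaging destroys the quadratic variation, on which inference about the variance normally rests. Perera and Wschebor [11] and Berzin, León and Ortega [4] showed how to retrieve the variance when the width ε of the kernel tends to zero. Doukhan and León [5] obtained global tests in that regime from the $L^p$-deviations of an estimator whose error is of order $\varepsilon^{2/5}$ for a $C^2$ variance. The width also tends to zero in the theory of integrated diffusions [7], and in the work of Nakakita and Uchida [10] on a uniform kernel of unknown width.

A given instrument, however, has one width, and its kernel may be unknown. Fixed kernels appear in the theory of ambit and Brownian semistationary processes, where the determination of the volatility was studied in [2]. Barndorff-Nielsen, Pakkanen and Schmiegel [3] recover the variance up to a factor when the weight function has a single singularity of power type. With several singularities, Gärtner and Podolskij [6] show that the rescaled realised variance converges to a mixture of shifted integrated variances. These results rely on expansions of the kernel at its singularities.

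We show that for compactly supported kernels neither a vanishing width nor a singularity is needed. For symmetric kernels, as in [5], the shape of the variance can be found without knowing the kernel.

Our framework is the following. On $U=[-1,2]$, let
$$dX_t=\sigma_t\,dW_t+b_t\,dt ,\tag{1}$$
where $W$ is an $(\mathcal F_t)$-Brownian motion and $\sigma\ge0$ and $b$ are progressively measurable. Put $\theta=\sigma^2$ on $U$ and $\theta=0$ elsewhere. We use two assumptions.

- **(A)** Almost surely, the paths of $\sigma$ and $b$ are bounded.
- **(A+)** Assumption (A) holds and $\inf_U\sigma>0$ almost surely.

The variance may thus be random, discontinuous and dependent on $W$. For $m\geq1$, let $\mathcal C_m$ be the class of processes with $|X_{-1}|\le m$, $|b|\le m$ and $1/m\le\theta\le m$ on $U$.

Fix $0<\varepsilon<1$. A *kernel* is a non-zero finite signed measure $\varphi$ on $[-\varepsilon/2,\varepsilon/2]$. The set of symmetric probability kernels is denoted by $\mathcal S_\varepsilon$. We observe
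$$Y_t=\int X_{t-x}\,\varphi(dx),\qquad 0\le t\le1. \tag{2}$$

Write $\hat f(z)=\int e^{-izx}f(x)\,dx$, and likewise for measures. One cannot simply invert (2). Unless $\varphi$ is carried by one point, $\hat\varphi$ has infinitely many complex zeros $z$, and adding $\operatorname{Re}e^{izt}$ to $X$ leaves $Y$ unchanged. Nevertheless, the variance can be recovered.

**Theorem 1** (known kernel). *Let $\varepsilon\le1/2$ and let $\varphi$ be any kernel. There exist an interval $I\supset[\varepsilon/2,1-\varepsilon/2]$ of length one and a Borel map $\Psi_\varphi:C[0,1]\to C(I)$ such that, for every $X$ satisfying (A), almost surely*
$$\Psi_\varphi(Y)(t)=\int_{\min I}^t\sigma_u^2\,du\qquad\text{for all }t\in I.$$
*If $\varphi$ is symmetric, one may take $I=[0,1]$.*

Our main result concerns an unknown $\varphi\in\mathcal S_\varepsilon$, so that only an upper bound on the width is given. Assume $\varepsilon<1/5$ and set $J=[4\varepsilon,1-\varepsilon]$. The target is the relative volatility of [3],
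$$V(t)=\int_{4\varepsilon}^t\sigma^2_u\,du\Big/\int_J\sigma_u^2\,du,\qquad t\in J.$$

To define the estimator, put $\delta=\varepsilon/20$ and $\ell=\varepsilon/2+\delta=11\delta$. Fix smooth probability densities $w_0$ and $w_1$ supported in $(\delta,2\delta)$ and $(35\delta,36\delta)$. Lemma 2 below provides even filters $f_j\in C_c^\infty(-\delta,\delta)$ that depend only on $\varepsilon$. They are multiples of high derivatives of one bump function. On $[\delta,1-\delta]$ define
$$y_j=f_j'*Y,\qquad D_j=\|\widehat{w_0y_j}\|_4,\qquad y=\sum_{j=1}^n\frac{y_j}{1+D_j}.\tag{3}$$
For $w=w_1$, or $w$ the indicator of a subinterval of $J$, let
$$R_w(r)=\int w(t)\,y(t+r)\,y(t-r)\,dt,\qquad T_s(w)=\int_{-\ell}^{\ell}R_w(r)R_{w_1}(r)\,e^{4sr}\,dr.\tag{4}$$
With $S=\frac14\log n$ and $\Pi$ the projection of $\mathbb R$ onto $[0,1]$, the estimator is
$$V_n(t)=\frac1S\int_0^S\Pi\left(\frac{T_s(\mathbf 1_{[4\varepsilon,t]})}{1\vee T_s(\mathbf 1_J)}\right)ds.\tag{5}$$
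The index $n$ counts filters, not observations. Every $V_n$ is computed from the same path.

**Theorem 2** (unknown kernel). *Let $\varepsilon<1/5$. For every $m\geq1$ and $n\ge2$,*
$$\sup_{\varphi\in\mathcal S_\varepsilon}\ \sup_{X\in\mathcal C_m}\ \sup_{t\in J}\ \mathbb E|V_n(t)-V(t)|\le C(\varepsilon,m)\,(\log n)^{-1/5}.\tag{6}$$
*Moreover, there is a Borel map $\Psi:C[0,1]\to C(J)$, depending only on $\varepsilon$, such that $\Psi(Y)=V$ almost surely for every $\varphi\in\mathcal S_\varepsilon$ and every $X$ satisfying (A+).*

The bound $1/2$ in Theorem 1 and the normalisation in Theorem 2 are both necessary.

**Proposition 1.** *Let $b\equiv0$, and let $X_{-1}$ be standard normal and independent of $W$.*

*(i) If $1/2<\varepsilon<1$, there exist a smooth density in $\mathcal S_\varepsilon$ and two smooth positive deterministic variances, different on $[0,1]$, for which the laws of $Y$ are equivalent.*

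*(ii) For every $\varepsilon\in(0,1)$, there exist smooth densities $\varphi_0,\varphi_1\in\mathcal S_\varepsilon$ such that $(\varphi_0,\sigma\equiv1)$ and $(\varphi_1,\sigma\equiv2)$ give equivalent laws of $Y$.*

**Remarks.** Suppose in Theorem 1 that $\sigma_t=\varsigma(X_t)$, with $\varsigma\geq0$ known, continuous and injective. Then $Y$ determines the hidden path $X$ itself on $I$, despite the null space of the filter.

The proof of Theorem 1 uses only the derivative of $Y$. It therefore applies to a Brownian semistationary process $\int g(t-u)\sigma_u\,dW_u$ observed on $[0,1]$, with $\sigma$ pathwise bounded and any known $g\in L^2\setminus\{0\}$ supported in an interval of length $1/2$. For such weights, the mixing of shifted variances found in [6] can be undone.

The constants $1/5$ and $4\varepsilon$ and the exponent in (6) are not claimed to be optimal. Unknown non-symmetric kernels are not treated. For them, an unknown delay is a further obstruction.

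**Example.** For the uniform kernel, $\varepsilon\dot Y_t=X_{t+\varepsilon/2}-X_{t-\varepsilon/2}$, which mixes the noise at two times. But $\dot Y_{t+\varepsilon/2}$ and $\dot Y_{t-\varepsilon/2}$ share only the term $X_t$. The covariation at the extreme lag therefore isolates $\theta(t)$.

For a general kernel, the relevant lag is unknown and may vary with the frequency. The weight $e^{4sr}$ in (4) selects it automatically. Lemma 6, which is the key step, shows that for most $s$ this weight removes the blur at a rate independent of the kernel.

Several ingredients have earlier sources. The function $R_w$ is the local autocovariance of Wigner–Ville analysis, used here at complex frequencies. Second-order non-stationarity is a known tool for identifying filters from long records [12]. Limits of translates of $\hat\varphi$ at infinity are in the spirit of Hörmander [8]. Lemma 3 adapts the classical barrier method for parabolic equations; see [1] for related martingale estimates.

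Section 2 applies the results to tests and noisy samples. Section 3 states the lemmas, Section 4 derives the main results from them, and Section 5 proves the lemmas.

## 2. Application to tests of hypothesis

Let $\varepsilon<1/5$ and let $\varphi\in\mathcal S_\varepsilon$ be unknown. Consider the hypothesis $H_0$ that $\sigma^2$ is proportional, almost everywhere on $J$, to a given positive integrable function. Constant variance is the main example. The hypothesis reads $V=V_0$ for a known $V_0$. Under (A+), the test that rejects when $\Psi(Y)\ne V_0$ almost surely makes no error.

Consistency does not require a perfect record. Suppose that we only see
$$Y_{i/k}+\eta_i,\qquad i=1,\dots,k,\tag{7}$$
where the $\eta_i$ are centred and uncorrelated, with variances at most $m$.

**Corollary 1.** *Let $\varepsilon<1/5$. There exist $[0,1]$-valued estimators $\tilde V_k$ based on (7) and numbers $v_k\to0$, both depending only on $\varepsilon$, such that*
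$$\sup_{\varphi\in\mathcal S_\varepsilon}\ \sup_{X\in\mathcal C_m}\ \sup_{t\in J}\ \mathbb E|\tilde V_k(t)-V(t)|\le C(\varepsilon,m)\,v_k .$$

*Proof.* Divide $[0,1]$ into $\lfloor\sqrt k\rfloor$ equal intervals. Let $\tilde Y$ be the step function obtained by averaging the data on each of them. Uniformly over the classes considered, $\mathbb EY_t^2\le C$ and $\mathbb E|Y_t-Y_{t'}|^2\le C|t-t'|$. Hence $\mathbb E\|\tilde Y-Y\|_2^2\le Ck^{-1/2}$.

Formulas (3)–(5) define a map $L^2[0,1]\to C(J)$ that is Lipschitz on the ball of radius $n$, say with constant $K_n$. Let $n=n(k)\to\infty$ so slowly that eventually $n\le k$ and $K_n\le k^{1/8}$. Define $\tilde V_k$ by applying this map to $\tilde Y$. Then
$$\mathbb E\|\tilde V_k-V_n\|_\infty\le C(k^{-1/8}+n^{-2}).$$
By (6), we may take $v_k=(\log n(k))^{-1/5}$. □

For $1\le p<\infty$, set $c_k=v_k^{1/(2p)}$ and reject $H_0$ when $\|\tilde V_k-V_0\|_{L^p(J)}>c_k$. By Markov's inequality, the level is $O(v_k^{1/2})$. So is the error of the second kind against alternatives with $\|V-V_0\|_{L^p(J)}>2c_k$. Both bounds are uniform over $\mathcal S_\varepsilon$ and $\mathcal C_m$. We give no explicit rate for $v_k$.

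## 3. Some facts in the case of bounded coefficients

Truncating $X_{-1}$, $b$ and $\sigma$ changes $X$ only on an event whose probability tends to zero as $m\to\infty$. For the almost sure statements we may therefore assume $|b|\le m$ and $\theta\le m$ under (A), and $X\in\mathcal C_m$ under (A+). Constants $C$ in the lemmas depend only on $\varepsilon$, $m$ and any displayed index.

Write $X(h)=\int_Uh\,dX$. Let $f\in C_c^\infty(-\delta,\delta)$ and $g=\varphi*f$. Integration by parts gives
$$(f'*Y)(t)=X(g(t-\cdot)),\qquad \delta\le t\le1-\delta.\tag{8}$$

We use two standard facts about Fourier transforms. First, if $v\in L^2$ is supported in $U$, then
$$\sup_{\xi\in\mathbb R}\Big|\int t^kv(t)e^{-i\xi t}dt\Big|\le C_k\|\hat v\|_4 .\tag{9}$$
To see this, multiply $t^k$ by a smooth cut-off equal to 1 on $U$, and apply Parseval's identity and Hölder's inequality.

Second, let $g\neq0$ be smooth and supported in $[-1,1]$, and let $\xi_0$ maximise $|\hat g|$ on $\mathbb R$. By the Phragmén–Lindelöf principle,
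$$\hat g(\xi_0+\cdot)/\hat g(\xi_0)\in\mathcal B:=\{F\text{ entire}:\ F(0)=1,\ |F(z)|\le e^{|\operatorname{Im}z|}\}.\tag{10}$$
By Montel's theorem, $\mathcal B$ is compact for locally uniform convergence.

**Lemma 1.** *Assume $|b|\le m$ and $\theta\le m$. Let $h_z(u)$ and $\tilde h_z(u)$ be real, bounded and jointly measurable, and let $\mu$ be a finite signed measure. Put $A(u,v)=\int h_z(u)\tilde h_z(v)\,\mu(dz)$. Then*
$$\mathbb E\Big|\int X(h_z)X(\tilde h_z)\,\mu(dz)-\int A(u,u)\theta(u)\,du\Big|^2\le C\|A\|_{L^2(U^2)}^2.$$
*The same holds conditionally on $\mathcal F_\tau$ if $h,\tilde h,\mu$ are $\mathcal F_\tau$-measurable and $h_z,\tilde h_z$ vanish before time $\tau$.*

**Lemma 2** (frequency bands). *Let $\delta>0$, and let $\mathcal K$ be either $\mathcal S_\varepsilon$ or a single kernel. There exist real even $f_j\in C_c^\infty(-\delta,\delta)$ and numbers $1=\Lambda_0<\Lambda_1<\cdots\to\infty$ with the following property. For all $\varphi\in\mathcal K$, the function $g_j=\varphi*f_j$ satisfies $\|\hat g_j\|_\infty\ge1$ and*
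$$|\hat g_j(\xi)|\le\frac{2^{-j}}{1+\xi^2}\qquad\text{outside }B_j=\{\Lambda_{j-1}\le|\xi|<\Lambda_j\}.$$

The filters in (3) are those obtained for $\mathcal K=\mathcal S_\varepsilon$. When $\varphi$ is unknown, so are the sizes of the $g_j$. The next three lemmas show that the weights in (3) balance them.

**Lemma 3** (small balls). *Let $X\in\mathcal C_m$. Suppose that $h_1,\dots,h_d\in L^2(U,\mathbb C)$ satisfy $\|\sum c_kh_k\|_2\ge|c|$ for all $c\in\mathbb C^d$. Then, for $\eta>0$,*
$$\mathbb P\Big(\sum_k|X(h_k)|^2\le\eta^2\Big)\le C(2\eta^2)^{d/(4m^2)}.$$

**Lemma 4.** *In the setting of (3), let $X\in\mathcal C_m$ and $\varphi\in\mathcal S_\varepsilon$. For all $j\geq1$, $p\geq1$ and $\eta>0$,*
$$\mathbb ED_j^4\le C\|\hat g_j\|_4^4,\qquad\mathbb P(D_j\le\eta\|\hat g_j\|_\infty)\le C_p\eta^p.$$

**Lemma 5** (spreading the spectrum). *Under the same assumptions, put $g=\sum_{j\le n}g_j/(1+D_j)$. The event*
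$$\Omega_n=\{\|\hat g\|_\infty\le2n^{1/16},\ \|\hat g\|_4\ge n^{3/16}\}$$
*has probability at least $1-Cn^{-1/4}$.*

The last lemma is deterministic. For functions of the lag $r$, write
$$\langle a,a'\rangle_s=\int_{-\ell}^\ell a(r)\overline{a'(r)}\,e^{4sr}dr,\qquad |a|_s^2=\langle a,a\rangle_s.$$

**Lemma 6** (removing the blur). *Let $g\neq0$ be real, even, smooth and supported in $[-\ell,\ell]$. Set*
$$a_\lambda(r)=\int g(v+r)g(v-r)e^{-i\lambda v}dv,\qquad N(s)=|a_0|_s^2 .$$

*(i) For real $\lambda$ and $s$, the function $a_\lambda$ is real, $|a_\lambda|_s\le|a_0|_s$, and $N(s)\ge N(0)=\|\hat g\|_4^4/(4\pi)$.*

*(ii) Given $\rho>0$, call $s$ good if $N(s+\rho)N(s-\rho)\le e\,N(s)^2$. The real numbers that are not good form a set of Lebesgue measure at most $8\ell\rho^2$. For good $s$,*
$$|a_\lambda-a_0|_s\le\min(2,\lambda^2/\rho^2)\,|a_0|_s\qquad\text{for all }\lambda\in\mathbb R.$$

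## 4. Proofs of the theorems

### 4.1. Proof of Theorem 1

Let $H$ be the space of functions $h(u)=\int f(u+x)\varphi(dx)$, with $f\in C_c^\infty(0,1)$ real. For $h\in H$, the variable $X(h)=-\int f'(t)Y_t\,dt$ is a continuous linear function of $Y$. Let $\mathcal A$ be the linear span of the products $h(u)\tilde h(v)$ with $h,\tilde h\in H$.

*Step 1: reduction to a uniqueness statement.* We shall find an interval $I$ with the following property. If $q\in L^2(U)$ and $K\in L^2(U^2)$ satisfy
$$\int q(u)h(u)\tilde h(u)\,du=\iint K(u,v)h(u)\tilde h(v)\,du\,dv\qquad\text{for all }h,\tilde h\in H,\tag{11}$$
then $q=0$ almost everywhere on $I$.

Assume this for the moment, and let $w=\mathbf 1_{[\min I,t]}$ with $t\in I$. In $L^2(U)\oplus L^2(U^2)$, consider the subspace of pairs $(u\mapsto A(u,u),\,A)$ with $A\in\mathcal A$. By the property just stated, $(w,0)$ is orthogonal to its orthogonal complement. Hence $(w,0)$ lies in its closure.

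Choose $A_n\in\mathcal A$ whose pair is within $2^{-n}$ of $(w,0)$. By Lemma 1, the corresponding quadratic form of $Y$ is within $C2^{-n}$ of $\int w\theta$ in $L^2(\mathbb P)$. These forms therefore converge almost surely to $\int w\theta$, and they do not depend on $X$ or on $m$.

Do this for all rational $t\in I$. Define $\Psi_\varphi(Y)$ as the continuous extension of the limits when it exists, and as 0 otherwise. This is the required Borel map.

*Step 2: a limit kernel at high frequency.* Fix a small $\delta>0$ and take $g_j$ from Lemma 2 with $\mathcal K=\{\varphi\}$. A maximum point $\xi_j$ of $|\hat g_j|$ lies in $B_j$, so $|\xi_j|\to\infty$. Let $\chi\in C_c^\infty(-\delta,\delta)$ be an even probability density, and define $\psi_j$ by
$$\hat\psi_j(\xi)=\hat\chi(\xi)\,\hat g_j(\xi_j+\xi)/\hat g_j(\xi_j).$$
By (10) and dominated convergence, a subsequence of $(\psi_j)$ converges uniformly. Its limit $\psi$ is continuous, has integral 1, and is supported in $[-\varepsilon/2-2\delta,\varepsilon/2+2\delta]$.

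Let $[\alpha,\beta]$ be the convex hull of the support of $\psi$. If $\varphi$ is symmetric, then $\hat\psi$ is real, so $\psi(-x)=\overline{\psi(x)}$ and $\alpha=-\beta$.

The function $e^{i\xi_jx}\psi_j(x)$ is the convolution of $\varphi$ with a smooth function supported in $(-2\delta,2\delta)$. Thus $u\mapsto e^{-i\xi_ju}\psi_j(t-u)$ and its conjugate belong to $H+iH$ for $t\in E=(2\delta,1-2\delta)$. Insert into (11) one such function and the conjugate of another. The right side tends to zero by the Riemann–Lebesgue lemma. On the left side the oscillations cancel. We obtain
$$\int q(u)\psi(t-u)\overline{\psi(t'-u)}\,du=0\qquad\text{for all }t,t'\in E.\tag{12}$$

*Step 3: supports.* Titchmarsh's theorem [9, Th. 4.3.3] states that, for compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the two supports.

Fix $t\in E$ and suppose that $q_t=q\,\psi(t-\cdot)$ is not zero. It is supported in $[t-\beta,t-\alpha]$. Put $d=\beta-\alpha\le\frac12+4\delta$. By Titchmarsh's theorem, the support of $q_t*\bar\psi$ has its left endpoint in $[t-d,t]$ and its right endpoint in $[t,t+d]$.

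By (12), neither endpoint lies in $E$. Hence $t-d\le2\delta$ and $t+d\ge1-2\delta$, which forces $|t-\frac12|\le6\delta$.

Consequently $q_t=0$ for all $t$ in the open set $E'=\{t\in E:|t-\frac12|>6\delta\}$. So $q=0$ almost everywhere on the open set $E'-\{\psi\ne0\}$. Since $E'$ is open, this set equals $E'-\operatorname{supp}\psi$, and it contains $E'-\alpha$ and $E'-\beta$.

Let $\delta\to0$ along a sequence for which $\alpha\to\alpha_0$ and $\beta\to\beta_0$. These limits lie in $[-\varepsilon/2,\varepsilon/2]$ and do not depend on $q$. Then $q=0$ almost everywhere on $([0,1]-\alpha_0)\cup([0,1]-\beta_0)$. This union contains
$$I=[0,1]-(\alpha_0+\beta_0)/2,$$
which has all the stated properties. □

### 4.2. Proof of Theorem 2

Let $X\in\mathcal C_m$ and $\varphi\in\mathcal S_\varepsilon$. We may assume that $n$ is large. Put $\tau_0=13\delta$ and $\tau_1=58\delta$. The positions of the windows give the following facts.

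- The weights $D_j$, the even function $g$ of Lemma 5 and the event $\Omega_n$ are $\mathcal F_{\tau_0}$-measurable.
- By (8), $y(t)=X(g(t-\cdot))$ for $\tau_0+\ell\le t\le1-\delta$.
- Given $g$, the function $R_{w_1}$ involves only increments of $X$ on $[\tau_0,\tau_1]$.
- Given $g$, if $w$ is supported in $J$, then $R_w$ involves only increments after $\tau_1$.

We work on $\Omega_n$, write $\mathbb E_0=\mathbb E(\cdot\mid\mathcal F_{\tau_0})$, and use the notation of Lemma 6 for this $g$. All the weights $w$ in (4) satisfy $\|w\|_2\le C$ and $|\hat w(\lambda)|\le C/|\lambda|$. Also, $\|\hat\theta\|_2\le C$ on every path. Write $\theta(w)=\int w\theta$.

*Step 1: the diagonal part.* In the sense of Lemma 1, $R_w(r)$ corresponds to
$$A_r(u,v)=\int w(t)g(t+r-u)g(t-r-v)\,dt.$$
By Parseval's identity, its diagonal part is
$$M_w(r):=\int A_r(u,u)\theta(u)\,du=\frac1{2\pi}\int\overline{\hat w(\lambda)}\,\hat\theta(\lambda)\,a_\lambda(r)\,d\lambda.\tag{13}$$
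Lemma 6(i) gives $|M_w|_0\le C\|\hat g\|_4^2$.

Replacing $a_\lambda$ by $a_0$ in (13) yields $\theta(w)a_0$. Let $\rho\ge1$ and let $s$ be good. By Lemma 6(ii) and the Cauchy–Schwarz inequality,
$$|M_w-\theta(w)a_0|_s\le C|a_0|_s\Big(\int\frac{\min(2,\lambda^2/\rho^2)^2}{\lambda^2}\,d\lambda\Big)^{1/2}\le C\rho^{-1/2}|a_0|_s.$$
Therefore
$$\Big|\frac{\langle M_w,M_{w_1}\rangle_s}{N(s)}-\theta(w)\theta(w_1)\Big|\le C\rho^{-1/2}.\tag{14}$$

*Step 2: two bounds on the fluctuations.* We have $|\hat A_r(\xi,\zeta)|=|\hat w(\xi+\zeta)\hat g(\xi)\hat g(\zeta)|$, so $\|A_r\|_2^2\le C\|\hat g\|_4^4$. Lemma 1 and the bound on $M_{w_1}$ give
$$\mathbb E_0|R_{w_1}|_0^2\le C\|\hat g\|_4^4.\tag{15}$$

Next, take $\tau=\tau_0$ if $w=w_1$, and $\tau=\tau_1$ if $w$ is supported in $J$. Let $h\in L^2[-\ell,\ell]$ be real and $\mathcal F_\tau$-measurable, and let $s\ge0$. The function $\int A_r\,h(r)e^{4sr}dr$ is the convolution of $g\otimes g$ with
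$$(x,x')\mapsto\tfrac12\,w\Big(\frac{x+x'}2\Big)\,h\Big(\frac{x-x'}2\Big)\,e^{2s(x-x')}.$$
Its $L^2$ norm is thus at most $Ce^{4s\ell}\|\hat g\|_\infty^2|h|_0$. By Lemma 1,
$$\mathbb E\big(\langle R_w-M_w,h\rangle_s^2\mid\mathcal F_\tau\big)\le Ce^{8s\ell}\|\hat g\|_\infty^4|h|_0^2.\tag{16}$$

*Step 3: concentration of $T_s$.* Let $w=\mathbf 1_{[4\varepsilon,t]}$, and decompose
$$T_s(w)-\langle M_w,M_{w_1}\rangle_s=\langle R_w-M_w,R_{w_1}\rangle_s+\langle M_w,R_{w_1}-M_{w_1}\rangle_s .$$
For the first term, apply (16) at time $\tau_1$ with $h=R_{w_1}$, and then (15).

In the second term, $M_w$ depends on later values of $\theta$. However, (13) gives the pathwise bound
$$\langle M_w,R_{w_1}-M_{w_1}\rangle_s^2\le C\int|\hat w(\lambda)|^2\,\langle a_\lambda,R_{w_1}-M_{w_1}\rangle_s^2\,d\lambda .$$
Here we apply (16) at time $\tau_0$ with $h=a_\lambda$, and then Lemma 6(i).

Both terms thus have $\mathbb E_0$-mean square at most $Ce^{8s\ell}\|\hat g\|_\infty^4\|\hat g\|_4^4$. Now $N(s)\ge\|\hat g\|_4^4/(4\pi)$. Since $\ell<1/8$, on $\Omega_n$ and for $0\le s\le S$ we have
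$$e^{4s\ell}\,\|\hat g\|_\infty^2/\|\hat g\|_4^2\le4n^{\ell-1/4}\le4n^{-1/8}.$$
Combining this with (14), we obtain for good $s\in[0,S]$
$$\mathbb E_0\Big|\frac{T_s(w)}{N(s)}-\theta(w)\theta(w_1)\Big|\le C(\rho^{-1/2}+n^{-1/8}).\tag{17}$$

*Step 4: the ratio.* For $x\in\mathbb R$, $z,z_0>0$ and $0\le x_0\le z_0$,
$$|\Pi(x/z)-x_0/z_0|\le2(|x-x_0|+|z-z_0|)/z_0,$$
as one sees by separating the cases $z<z_0/2$ and $z\ge z_0/2$. Take
$$x=\frac{T_s(w)}{N(s)},\quad z=\frac{1\vee T_s(\mathbf 1_J)}{N(s)},\quad x_0=\theta(w)\theta(w_1),\quad z_0=\theta(\mathbf 1_J)\theta(w_1).$$
Then $x_0/z_0=V(t)$ and $z_0\ge|J|/m^2$. For large $n$ we have $1/N(s)\le4\pi n^{-3/4}\le z_0$, so taking the maximum with 1 does not increase $|z-z_0|$.

Whether $s$ is good is determined by $\mathcal F_{\tau_0}$. Use (17) for good $s$. Bound the error by 1 for the other $s$, and outside $\Omega_n$. Lemmas 5 and 6(ii) give
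$$\mathbb E|V_n(t)-V(t)|\le C\big(\rho^{-1/2}+n^{-1/8}+\rho^2/S\big).$$
The choice $\rho=S^{2/5}$ proves (6).

Along $n_k=\lceil\exp(k^{10})\rceil$ the errors are summable. Hence $V_{n_k}(t)\to V(t)$ almost surely for all rational $t\in J$. Define $\Psi$ by continuous extension, as in Section 4.1. It depends neither on $\varphi$ nor on $m$, so truncation extends the conclusion to (A+). □

### 4.3. Proof of Proposition 1

Because of the independent term $X_{-1}$, the variable $Y_0$ has a positive density given $Y-Y_0$. It is therefore enough to compare the laws of $\dot Y$.

(i) Choose $a\in(1/2,\varepsilon)$ and $0<2\eta<\min(a-\frac12,\varepsilon-a)$. Let $\varphi=a^{-1}\mathbf 1_{[-a/2,a/2]}*\chi$, where $\chi$ is a smooth even density supported in $[-\eta,\eta]$. Then $\dot Y$ is a function of
$$Z_t=X_{t+a/2}-X_{t-a/2},\qquad-\eta\le t\le1+\eta.$$
Put $c=(1-a)/2$. For $q\in C_c^\infty(0,\eta)$ with $0\le q\le1/2$, take
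$$\theta=1+q(\cdot-c)-q(\cdot-c-a).$$
For $0\le v\le\eta$, let $P_v=X_{c+v}-X_c$ and $Q_v=X_{c+a+v}-X_{c+a}$.

For all $t$ considered, $t+a/2>c+\eta$ and $t-a/2<c+a$. Hence the increments of $X$ on $[c,c+\eta]\cup[c+a,c+a+\eta]$ contribute exactly $P_\eta+(Q-P)_v$ to $Z_t$, where $v$ is the projection of $t-\frac12$ onto $[0,\eta]$. The remaining increments are independent of these, and their law does not depend on $q$.

For every $q$, the process $Q-P$ is a Brownian motion with variance 2 per unit time. Given this process, $P_\eta$ is Gaussian with variance $\frac12\int_0^\eta(1-q^2)>0$. So the laws of $(Q-P,P_\eta)$ are equivalent for all $q$, and the same is true of the laws of $Z$.

(ii) Let $\varphi_0$ be a smooth even density supported in $[-\varepsilon/4,\varepsilon/4]$, with $\hat\varphi_0\ge0$. Put $\varphi_1=\frac12(\varphi_0+\varphi_0*\varphi_0)$. Then
$$\varphi_1*(2W)=\varphi_0*(W+\varphi_0*W).$$
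On $[-\frac12,\frac32]$, the derivative of $W+\varphi_0*W$ is a centred Gaussian noise with covariance operator $\mathrm{Id}+K$, where $K$ has integral kernel $(2\varphi_0+\varphi_0*\varphi_0)(u-v)$. The operator $K$ is non-negative and Hilbert–Schmidt. By the Feldman–Hájek theorem, such a noise has a law equivalent to that of white noise. □

## 5. Proofs of the lemmas

### 5.1. Proof of Lemma 1

By Itô's product formula and the stochastic Fubini theorem, the difference to be estimated equals
$$\int_U\Big(\int_{-1}^u\big(A(u,v)+A(v,u)\big)\,dX_v\Big)dX_u.$$
For progressively measurable $h$, Itô's isometry and the Cauchy–Schwarz inequality give $\mathbb E|X(h)|^2\le C\,\mathbb E\int h^2$. Apply this twice. The conditional statement follows from the same computation on $[\tau,2]$. □

### 5.2. Proof of Lemma 2

Fix an even probability density $\chi\in C_c^\infty(-\delta,\delta)$, and suppose that $\Lambda=\Lambda_{j-1}$ has been chosen. The map
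$$\varphi\mapsto\Lambda^{-1}\int_{4\Lambda}^{5\Lambda}|\hat\varphi\hat\chi|$$
is weakly continuous. It is positive because $\hat\varphi\hat\chi$ is a non-zero entire function. As $\mathcal K$ is weakly compact, the map is bounded below on $\mathcal K$ by some $c>0$.

Set $\hat f_j(\xi)=(\xi/(2\Lambda))^{2p}\hat\chi(\xi)$ for an integer $p$. Then $\|\hat g_j\|_\infty\ge4^pc$, whereas $|\hat g_j|\le4^{-p}\sup_{\mathcal K}\|\hat\varphi\|_\infty$ on $[-\Lambda,\Lambda]$. A large $p$ gives the lower bound, and the upper bound for $|\xi|\le\Lambda$. Since $\hat f_j$ decreases rapidly, a large $\Lambda_j\geq\Lambda+1$ gives the upper bound for $|\xi|\ge\Lambda_j$. □

### 5.3. Proof of Lemma 3

We first pass to real integrands. On $\mathbb C^d=\mathbb R^{2d}$, the quadratic form $Q(c)=\|\operatorname{Re}\sum c_kh_k\|_2^2$ satisfies $Q(c)+Q(ic)\ge|c|^2$. It has at least $d$ eigenvalues that are at least $1/2$. Otherwise the span $E$ of the eigenvectors with smaller eigenvalues would have dimension greater than $d$, and a non-zero $c\in E\cap iE$ would violate the inequality.

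Take $d$ corresponding orthonormal eigenvectors. They define a function $h:U\to\mathbb R^d$ with
$$\int hh^\top\ge\tfrac12\mathrm{Id},\qquad |X(h)|^2\le\sum_k|X(h_k)|^2.$$

Suppose that $b\equiv0$. Put $\alpha=1/(2m^2)$, $\beta=1/(2m)$, and
$$P_t=\int_{-1}^th\,dX,\qquad\Gamma_t=\eta^2\mathrm{Id}+\int_t^2hh^\top,\qquad Z_t=(\det\Gamma_t)^{-\alpha}\exp(-\beta P_t^\top\Gamma_t^{-1}P_t).$$
By Itô's formula, the drift of $Z$ is
$$Z\left[(\alpha-\beta\theta)\,h^\top\Gamma^{-1}h+\beta(2\beta\theta-1)(h^\top\Gamma^{-1}P)^2\right]\le0.$$
Since $Z$ is positive, it is a supermartingale, and $\mathbb EZ_2\le Z_{-1}\le2^{\alpha d}$. On $\{|P_2|\le\eta\}$ we have $Z_2\ge\eta^{-2\alpha d}e^{-\beta}$. Therefore
$$\mathbb P(|P_2|\le\eta)\le e^\beta(2\eta^2)^{\alpha d}.$$

In general $|b/\sigma|\le m^{3/2}$. Girsanov's theorem gives a measure $\mathbb Q$ under which $X$ has no drift, with $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le C$. The inequality $\mathbb P(\cdot)\le C\,\mathbb Q(\cdot)^{1/2}$ completes the proof. □

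### 5.4. Proof of Lemma 4

By (8), $\widehat{w_0y_j}(\xi)=X(h)$ for a deterministic $h$ with
$$\|h\|_2^2=(2\pi)^{-1}(|\hat w_0|^2*|\hat g_j|^2)(\xi).$$
The Burkholder–Davis–Gundy inequality gives $\mathbb E|X(h)|^4\le C\|h\|_2^4$. Integrating in $\xi$ and using Young's inequality proves the first bound.

For the second, let $\xi_0$ maximise $|\hat g_j|$, and let $F\in\mathcal B$ be the function given by (10). For $1\le k\le d$, put
$$h_k(u)=\int t^kw_0(t)e^{-i\xi_0t}g_j(t-u)\,dt.$$
Applying (9) to $w_0y_j$ gives $|X(h_k)|\le C_dD_j$. With $P_c(t)=\sum c_kt^k$, Plancherel's identity gives
$$\Big\|\sum c_kh_k\Big\|_2^2=\frac{\|\hat g_j\|_\infty^2}{2\pi}\int|F(\xi)|^2\,|\widehat{P_cw_0}(-\xi)|^2d\xi.$$
The last integral is continuous in $(F,c)$ on the compact set $\mathcal B\times\{|c|=1\}$, by dominated convergence. It is positive there, because $F$ and $\widehat{P_cw_0}$ are non-zero entire functions. Hence
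$$\Big\|\sum c_kh_k\Big\|_2\ge\gamma_d\|\hat g_j\|_\infty|c|,$$
with $\gamma_d>0$ independent of $j$ and $\varphi$. Apply Lemma 3 to the functions $h_k/(\gamma_d\|\hat g_j\|_\infty)$, with $d\ge2m^2p$. □

### 5.5. Proof of Lemma 5

By Lemma 2,
$$\Big|\hat g(\xi)-\sum_{j\le n}\mathbf 1_{B_j}(\xi)\frac{\hat g_j(\xi)}{1+D_j}\Big|\le\frac1{1+\xi^2}.$$
Put $\omega_j=\|\hat g_j\|_4/(1+D_j)$. The bands are disjoint and $\|\hat g_j\mathbf 1_{B_j^c}\|_4\le C2^{-j}$. Therefore
$$\|\hat g\|_\infty\le1+\max_{j\le n}\frac{\|\hat g_j\|_\infty}{1+D_j},\qquad\|\hat g\|_4\ge\Big(\sum_{j\le n}\omega_j^4\Big)^{1/4}-C.$$
By Lemma 4 with $p=32$, the maximum exceeds $n^{1/16}$ with probability at most $C/n$.

By (9), $1\le\|\hat g_j\|_\infty\le C\|\hat g_j\|_4$. Lemma 4 then gives $\mathbb E\omega_j^{-4}\le C$. Since $\sum\omega_j^4\ge n^2/\sum\omega_j^{-4}$, Markov's inequality yields
$$\mathbb P\Big(\sum_{j\le n}\omega_j^4<16n^{3/4}\Big)\le Cn^{-1/4}.$$
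For large $n$, the event $\Omega_n$ occurs outside these two exceptional events. Small $n$ are absorbed in the constant. □

### 5.6. Proof of Lemma 6

Since $g$ is even, $v\mapsto g(v+r)g(v-r)$ is even. Thus $\lambda\mapsto a_\lambda$ is an even entire function with values in $L^2[-\ell,\ell]$, and $a_\lambda$ is real for real $\lambda$.

For complex $\zeta$ and $\lambda$, the change of variables $(v,r)\mapsto(v+r,v-r)$ and the evenness of $\hat g$ give
$$\int a_\lambda(r)e^{-2i\zeta r}dr=\tfrac12\,\hat g(\zeta+\lambda/2)\,\hat g(\zeta-\lambda/2).$$
Take $\zeta=\xi+is$. By Plancherel's identity,
$$|a_\lambda|_s^2=\frac1{4\pi}\int|\hat g(\xi+is+\lambda/2)|^2\,|\hat g(\xi+is-\lambda/2)|^2\,d\xi.$$
In particular $N(s)=\frac1{4\pi}\int|\hat g(\xi+is)|^4d\xi$. The Cauchy–Schwarz inequality now gives
$$|a_\lambda|_s^4\le N\big(s+\tfrac12\operatorname{Im}\lambda\big)\,N\big(s-\tfrac12\operatorname{Im}\lambda\big).\tag{18}$$
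Also, $a_0$ is even in $r$, so $N(s)=\int a_0(r)^2\cosh(4sr)\,dr\ge N(0)$. This proves (i).

The function $L=\log N$ is the logarithm of the Laplace transform of a positive measure on $[-4\ell,4\ell]$. It is therefore smooth and convex, with $|L'|\le4\ell$. The second difference
$$\Delta(s)=L(s+\rho)+L(s-\rho)-2L(s)$$
is non-negative and satisfies
$$\int_{\mathbb R}\Delta(s)\,ds=\rho^2\int_{\mathbb R}L''(s)\,ds\le8\ell\rho^2.$$
A number $s$ is good exactly when $\Delta(s)\le1$, so the bound on the measure follows.

Let $s$ be good. By (18) and convexity, $|a_\lambda|_s\le e^{1/4}|a_0|_s$ on the complex disc $|\lambda|\le2\rho$. The function $a_\lambda-a_0$ vanishes to second order at $\lambda=0$. On this disc, Schwarz's lemma therefore gives
$$|a_\lambda-a_0|_s\le(1+e^{1/4})\frac{|\lambda|^2}{4\rho^2}\,|a_0|_s\le\frac{|\lambda|^2}{\rho^2}\,|a_0|_s.$$
For every real $\lambda$, part (i) gives $|a_\lambda-a_0|_s\le2|a_0|_s$. These two bounds prove (ii). □
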